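# Solving Exp Regression, Convex Regression and Linear Programs in Õ(nd + d^ω) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Song and Zhou showed that regularized exp, cosh and sinh regression on an $n\times d$ matrix costs about as much as least squares, provided the initial point is exponentially close to the optimum. We remove the initial point for dense inputs, and we do so for every convex loss.

Formally, given $A\in\mathbb R^{n\times d}$ and convex functions $f_1,\dots,f_n$, we minimize $\sum_i f_i((Ax)_i)$ to accuracy $\epsilon$ in $\widetilde O(nd+d^\omega)$ time in total. Here $\omega$ is the exponent of matrix multiplication, and $\widetilde O$ hides logarithms of $n$, $1/\epsilon$ and the range of the data. In particular, linear programs with $n$ constraints and $d$ variables are solved in $\widetilde O(nd+d^\omega)$ time. This improves the $\widetilde O(nd+d^{2.5})$ bound of van den Brand, Lee, Liu, Saranurak, Sidford, Song and Wang. The algorithm takes no Newton steps and maintains no inverse.

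## 1 Introduction

The attention layer of a language model applies an exponential to a linear function of its parameters. Li, Song and Zhou [LSZ23] isolated this unit in the problem

$$\min_{x\in\mathbb R^d}\ 0.5\|f(Ax)-b\|_2^2+0.5\|\mathrm{diag}(w)Ax\|_2^2,\qquad f\in\{\exp,\cosh,\sinh\}.\tag{1}$$

Their approximate Newton method spends $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ time per step, which is the cost of least squares. Its guarantee is local. The initial distance to the optimum must be exponentially small in $R^2$, where $R$ bounds the norms of the data and the solution.

The question behind that result is whether convex regression, solved from scratch, is any more expensive than least squares. The question includes linear programming. For tall dense programs the best bound has been $\widetilde O(nd+d^{2.5})$ [BLL+21]. The term $d^{2.5}$ comes from $\sqrt d$ Newton steps, each of which multiplies a vector by a $d\times d$ matrix. Faster matrix multiplication does not reduce it.

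We replace $d^{2.5}$ by $d^\omega$.

### 1.1 Our Results

**Theorem 1.1** (Main result, informal version of Theorems 6.3 and 6.4 and Corollaries 6.5 and 6.6). *Let $A\in\mathbb R^{n\times d}$ with $n\ge d$. Each of the following problems can be solved to accuracy $\epsilon$, with probability $1-\delta$ and without an initial point, in time*

$$(nd+d^\omega)\cdot\mathrm{poly}(\log(n/(\epsilon\delta))).$$

- *$\ell_1$ regression, $\min_x\|Ax-b\|_1$.*
- *Convex regression, $\min_x\sum_if_i((Ax)_i)$, given only the values of the $f_i$.*
- *Linear programming, with constraints $Ax\ge b$ or with constraints $A^\top y=b$, $y\ge0$.*
- *Problem (1), whenever its $n$ summands are convex.*

*Accuracy is measured relative to the range of the data.*

The term $nd$ is the size of a dense input. The term $d^\omega$ is the best known cost of solving one general dense $d\times d$ linear system, which is a special case. The running time is nearly linear once $n\ge d^{\omega-1}$. The previous threshold was $n\ge d^{1.5}$.

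The result has three limits. We count operations on real numbers and do not analyze bit complexity. The dependence on $\log(1/\epsilon)$ is polynomial rather than linear. We do not replace $nd$ by $\mathrm{nnz}(A)$.

**Algorithm 1** ($\ell_1$ regression).

1. Set $x\gets0$, $\mu\gets\|b\|_\infty$ and $s\gets\mathbf 1_n$.
2. Repeat $\lceil\log_2(24n/\epsilon)\rceil$ times:
   - Smooth the $i$-th term of $\|Ax-b\|_1/\mu$ at scale $s_i$, obtaining $\ell_i$ and a potential $\Psi$ (Section 3).
   - Invert one sketch of $\mathrm{diag}(\mu s)^{-1}A$.
   - Run $T=\widetilde O(n)$ steps of a damped dynamics on $\Psi$, at amortized cost $\widetilde O(d)$ each, obtaining displacements $x_1,\dots,x_T$ (Sections 4 and 5).
   - Set $s_i$ to twice the average of $\ell_i$ over these steps. Set $x\gets x+\frac1T\sum_tx_t$ and $\mu\gets\mu/2$.
3. Return $x$.

The proof has three ideas. First, the optimality gap can be halved using only an *average* gradient that is small in the norm dual to $\|Az\|_1$. A Hamiltonian system with kinetic energy $\sum_j\cosh(\cdot)$ produces such an average under one fixed preconditioner. Second, we damp this system at all dyadic time scales at once, which makes its gradient Hölder continuous in time with exponent $1/2$, on average. Third, such a gradient can be tracked by randomly rounding its dyadic increments, with $\widetilde O(n)$ row accesses in total.

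### 1.2 Related Work

**Linear programming and empirical risk minimization.** The closest bounds are as follows, up to logarithmic factors.

| Reference | Problem | Time |
|---|---|---|
| [LS15] | Linear programs | $\sqrt d\,(\mathrm{nnz}(A)+d^2)$ |
| [CLS19, LSZ19] | Linear programs, convex losses | $n^{\omega+o(1)}$ for the current $\omega$ |
| [BLSS20] | Linear programs | $nd+d^3$ |
| [BLL+21] | Linear programs, $\ell_1$ regression | $nd+d^{2.5}$ |
| [LPT+25] | Convex losses on constant-size blocks | $nd+d^6\sqrt n$ |
| Theorem 1.1 | Linear programs, scalar convex losses | $nd+d^\omega$ |

A recent preprint [Tru26] announces linear programming in "truly" matrix multiplication time. We have not compared with its text, and we claim no novelty for $n=O(d)$.

**Input sparsity time algorithms.** We precondition with a sparse subspace embedding [CW13, NN13, Coh16]. Time $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ is known for certain losses of at most quadratic growth, including $\ell_p$ with $1<p\le2$ [JLLS24]. That class does not contain exponential losses or linear programs.

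**Matrix games.** Carmon, Jin, Sidford and Tian sample from the difference of two iterates [CJST19], and bound the variance in simplex games by Euclidean row and column norms [CJST20]. Both ideas guided our rounding. The dyadic sums follow the binary tree mechanism [DNPR10]; see also [CJJS24]. Sampling rows through a sketch, and hiding the sketch by checking rows exactly, is in the manner of [BLSS20, BLL+21].

**Damped dynamics.** Non-quadratic kinetic energies appear in Hamiltonian descent [MPT+18]. The extrapolation $2y_{t-1}-y_{t-2}$ is the optimistic step [Pop80]. Our damping operator is a multiplier of Zames–Falb type [ZF68]. The reduction from convex to piecewise linear losses is in the spirit of [HS90].

**Roadmap.** Section 2 collects notation and tools. Section 3 studies the smoothed loss. Section 4 analyzes the dynamics, and Section 5 implements it. Section 6 proves the main results.

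## 2 Preliminary

Section 2.1 fixes notation. Section 2.2 introduces the losses that the dynamics can handle. Section 2.3 states the probabilistic tools.

### 2.1 Notations

The rows of $A$ are $a_1^\top,\dots,a_n^\top$, and $\|\cdot\|$ is the spectral norm. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. Throughout, $\Lambda$ is a large logarithmic parameter.

We take $\omega$ to be any exponent such that $d\times d$ matrices can be multiplied in $\widetilde O(d^\omega)$ operations. Pseudoinverses then have the same cost. Arithmetic, elementary functions, evaluating a loss and drawing a uniform real number each take unit time.

### 2.2 Admissible Functions

**Definition 2.1.** Let $\beta\ge1$. A function $\phi\in C^3(\mathbb R)$ is *$\beta$-admissible* if $\phi''>0$ and

$$|\phi'''|\le\beta\,\phi''\min\{1,\sqrt{\phi''}\}.$$

Its *arc length* is $q(t):=\int_0^t\sqrt{\phi''}$.

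For example, $\cosh$ is $1$-admissible.

**Fact 2.2.** *If $\phi$ is $\beta$-admissible, then for all $a,b\in\mathbb R$:*

- *Part 1. $\phi''(a)/\phi''(b)\le\exp(\beta\min\{|a-b|,|q(a)-q(b)|\})$.*
- *Part 2. The numbers $\min\{1,\beta|q(a)-q(b)|\}$ and $\min\{1,\beta\sqrt{\phi''(a)}\,|a-b|\}$ agree within a factor $2$.*

*Proof.* The derivative of $\log\phi''$ has magnitude at most $\beta$ with respect to both $t$ and $q$. This is Part 1. It gives Part 2 when $\beta|q(a)-q(b)|\le1$. Otherwise move $b$ toward $a$ until equality holds, which shows that the second number is at least $1/2$. ∎

### 2.3 Probabilistic Tools

**Lemma 2.3** ([NN13, Coh16]). *Let $A\in\mathbb R^{n\times d}$ and $\Lambda\ge\log(2d)$. One can sample $S\in\mathbb R^{m\times n}$, with $m\le\min\{n,O(d\Lambda)\}$ and $O(\Lambda)$ nonzeros per column, such that:*

- *$\|Su\|_1\lesssim\sqrt\Lambda\|u\|_1$ for all $u$.*
- *With probability $1-e^{-\Lambda}$, $\frac12\|Ax\|_2\le\|SAx\|_2\le\frac32\|Ax\|_2$ for all $x$.*

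The first property holds because the columns are sparse unit vectors. If the construction would have more than $n$ rows, take $S=I$.

**Fact 2.4** (Azuma–Hoeffding). *Suppose that, given the past, the vector $\nu_j$ has independent mean-zero coordinates bounded by $\gamma_j$. Suppose $g_j$ is determined by the past and $\|g_j\|_2\le G_j$, where $G_j$ and $\gamma_j$ are deterministic. Then with probability $1-e^{-\Lambda}$,*

$$\Big|\sum_j\langle g_j,\nu_j\rangle\Big|\lesssim\Big(\Lambda\sum_jG_j^2\gamma_j^2\Big)^{1/2}.$$

**Fact 2.5** (Johnson–Lindenstrauss). *A normalized Gaussian matrix with $O(\Lambda^3)$ rows preserves the squared norm of a fixed vector within a factor $1\pm1/\Lambda$, with probability $1-e^{-\Lambda}$.*

## 3 Smoothed $\ell_1$ Regression

Section 3.1 defines the invariant of Algorithm 1 and the smoothed loss. Section 3.2 shows that this loss is admissible. Section 3.3 bounds its range and its total curvature.

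### 3.1 Definitions

For $\mu>0$ write $r(z):=(Az-b)/\mu$.

**Definition 3.1** (Good state). A triple $(x,s,\mu)$ is *good* if $s_i\ge\max\{1,|r_i(x)|\}$ for all $i$, and

$$\sum_is_i-\|r(z)\|_1+\frac12\sum_i\frac{|r_i(z)|}{s_i}\le24n\qquad\text{for all }z\in\mathbb R^d.\tag{2}$$

In a good state, $\|Ax-b\|_1$ is within $24n\mu$ of the optimum.

For the rest of this section, fix a good state with $s_i\le e^\Lambda$ for all $i$.

**Definition 3.2** (Smoothed loss). Let $\tau_i:=s_i/(8\Lambda)$ and $\chi(u):=\int_0^u\arctan$. Define

$$\ell_i(r):=2+\tau_i\log\big(e^{r/\tau_i}+e^{-r/\tau_i}+e^{\Lambda}\big),$$

$$\phi_i(u):=\ell_i(r)-\log\ell_i(r)+\chi(u)/24,\qquad\text{where }r=r_i(x)+s_iu.$$

Let $\bar A:=\mathrm{diag}(\mu s)^{-1}A$ and $\Psi(h):=\sum_i\phi_i((\bar Ah)_i)$. Thus $\Psi(h)$ evaluates $\ell_i$ at $r_i(x+h)$.

We drop the index $i$ when considering a single row.

**Fact 3.3.** *Let $\vartheta:=1-e^{|r|/\tau}/(e^{r/\tau}+e^{-r/\tau}+e^\Lambda)$. Then $\ell$ is convex, and:*

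- *Part 1. $\ell(r)\ge2+\max\{|r|,s/8\}$.*
- *Part 2. If $M\ge\max\{|r|,s/4\}$, then $\ell(r)\le M+3$.*
- *Part 3. $|\ell'|\le1$, $\ \ell''\le4\vartheta/\tau$ and $|\ell'''|\le2\ell''/\tau$.*
- *Part 4. $\vartheta\le(\ell(r)-|r|)/\tau$ and $\vartheta\le2e^{\Lambda-|r|/\tau}$.*

*Proof.* For Part 1, keep one of the three exponentials. In Part 2 we have $M\ge2\Lambda\tau$, so $\ell(r)\le2+M+2\tau e^{-\Lambda}\le M+3$.

For Part 3, take a random variable on $\{1,-1,0\}$ with probabilities proportional to the three exponentials. Its mean, variance and third central moment are $\ell'$, $\tau\ell''$ and $\tau^2\ell'''$. It differs from the sign of $r$ with probability $\vartheta$. The three bounds follow.

For Part 4, use $1-\vartheta=e^{-(\ell-2-|r|)/\tau}$ for the first bound and the definition for the second. ∎

### 3.2 Hessian is Stable

**Lemma 3.4.** *Each $\phi_i$ is $\beta$-admissible with $\beta=O(\Lambda)$.*

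*Proof.* We have

$$\phi''=s^2\ell''(1-1/\ell)+s^2\ell'^2/\ell^2+\frac1{24(1+u^2)},$$

$$\phi'''=s^3\ell'''(1-1/\ell)+3s^3\ell'\ell''/\ell^2-2s^3\ell'^3/\ell^3-\frac{u}{12(1+u^2)^2}.$$

Since $\ell\ge2$, $s/\ell\le8$ and $s/\tau=8\Lambda$, the first two terms of $\phi'''$ are $O(\Lambda s^2\ell'')$. The last two are at most constant multiples of the last two terms of $\phi''$. Hence $|\phi'''|\lesssim\Lambda\phi''$ everywhere. For $|u|\le2$ we have $\phi''\ge1/120$, and this suffices.

For $|u|>2$ we have $\ell\ge|r|\ge s|u|/2$. Parts 3 and 4 of Fact 3.3 give

$$\Lambda s^2\ell''\le64\Lambda^2e^{2\Lambda-4\Lambda|u|}\lesssim|u|^{-3}.$$

The other two terms of $\phi'''$ are also $O(|u|^{-3})$. Since $\phi''\gtrsim u^{-2}$, we get $|\phi'''|\lesssim(\phi'')^{3/2}$. ∎

### 3.3 Hessian is Bounded by the Loss

**Lemma 3.5.** *Let $N:=27n$ and $\Psi^*:=\inf\Psi$. Then $\Psi(0)-\Psi^*\le N$, and for every $h$,*

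$$\sum_i\phi_i''((\bar Ah)_i)\lesssim\Lambda^2(N+\Psi(h)-\Psi^*).$$

*Proof.* Part 2 of Fact 3.3 with $M=s_i$ gives $\Psi(0)\le\sum_i(s_i-\log s_i)+3n$.

Write $r=r(x+h)$ and $g_i:=\ell_i(r_i)-|r_i|\ge0$. Then

$$\begin{aligned}\Psi(h)&\ge\|r\|_1-\frac12\sum_i\frac{|r_i|}{s_i}-\sum_i\log s_i+\frac12\sum_ig_i\\&\ge\sum_i(s_i-\log s_i)-24n+\frac12\sum_ig_i\\&\ge\Psi(0)-N+\frac12\sum_ig_i,\end{aligned}$$

where the first step uses $\chi\ge0$ and $\log(\ell_i/s_i)\le\ell_i/(2s_i)$, the second step uses (2), and the last step uses the bound on $\Psi(0)$.

This proves the first claim and shows $\sum_ig_i\le2(N+\Psi(h)-\Psi^*)$. Finally, Fact 3.3 gives $\phi_i''\le256\Lambda^2g_i+65$. ∎

## 4 Damped Dynamics

This section and the next prove the following theorem. In them, $A$ and $\Psi$ are arbitrary.

**Theorem 4.1.** *Let $A\in\mathbb R^{n\times d}$, $\Psi(x)=\sum_i\phi_i(a_i^\top x)$ and $N\ge\max\{n,2\}$. Suppose the following conditions hold:*

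- *Each $\phi_i$ is $\beta$-admissible, and $\phi_i',\phi_i''$ can be evaluated in constant time.*
- *$\Psi(0)-\Psi^*\le N$, where $\Psi^*=\inf\Psi$.*
- *$\sum_i\phi_i''(a_i^\top x)\le\beta^2(N+\Psi(x)-\Psi^*)$ for all $x$.*
- *$\Lambda\ge C\log(N\beta)$ for a large constant $C$.*

*Then in time $(Nd+d^\omega)\,\mathrm{poly}(\beta\Lambda)$ we can compute $x_1,\dots,x_T$ such that, with probability $1-e^{-\Lambda/2}$,*

$$\frac1T\sum_{t=1}^T\langle\nabla\Psi(x_t),x_t-z\rangle\le\frac{N+\|Az\|_1}{27}\qquad\text{for all }z\in\mathbb R^d.\tag{3}$$

Section 4.1 defines the dynamics, and Section 4.2 bounds its rounding noise. Section 4.3 describes a region in which it will stay. Section 4.4 shows that damping limits its movement. Section 4.5 carries out the induction, and Section 4.6 proves (3).

### 4.1 Definition and Update Rule

**Preconditioner.** Sample $S$ as in Lemma 2.3 and let $F:=(SA)^\dagger\in\mathbb R^{d\times m}$. When the embedding succeeds, $\ker(SA)=\ker A$, and

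$$\|AF\|\le2,\qquad AF(SAz)=Az\quad\text{for all }z.\tag{4}$$

**Energy.** The state is $v=(x,p)\in\mathbb R^{2d}$, a position and a momentum. Define

$$B:=\begin{pmatrix}A&0\\0&F^\top\end{pmatrix},\qquad\Omega:=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad J:=B\Omega B^\top=\begin{pmatrix}0&AF\\-(AF)^\top&0\end{pmatrix}.$$

The matrix $J$ is skew-symmetric with $\|J\|\le2$. The algorithm never forms it.

Put $\phi_{n+1}=\dots=\phi_{n+m}=\cosh$ and $E(u):=\sum_{i\le n+m}\phi_i(u_i)-\Psi^*$. We write

$$u_t:=Bv_t,\qquad E_t:=E(u_t)\ge0,\qquad y_t:=\nabla E(u_t).$$

For $t\le0$ we set $v_t=0$. Thus $E_0\le N+m\le2N$.

**Parameters.** Fix large constants $C_1$ and $C_2$. Let

$$H:=C_1\Lambda^3,\qquad\Theta:=C_1\beta^2HN,\qquad\gamma:=\frac N{C_2H\Theta\Lambda^3}.$$

Let $T=2^K$ be the least power of two that is at least $C_2H\Theta^2/N$, and let $\eta:=H/T$. Then $T=N\,\mathrm{poly}(\beta\Lambda)$, $K+1\le\Lambda$ and $\eta\Theta^2\le N/C_2$. Every union bound below is over $\mathrm{poly}(T)\le e^{\Lambda/4}$ events.

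**Rounded gradients.** A *dyadic interval* is a set of times $I=(j2^k,(j+1)2^k]\subseteq(0,T]$. We denote its right endpoint by $e(I)$ and put

$$\gamma_I:=\gamma\sqrt{T/|I|}.$$

When $I=(a,t]$ ends, we round the increment $\Delta=y_t-y_a$ to a sparse vector $Z_I$. Independently for each $i$, let $P_i:=\min\{1,|\Delta_i|/\gamma_I\}$ and set

$$(Z_I)_i:=\begin{cases}\Delta_i/P_i&\text{with probability }P_i,\\0&\text{otherwise.}\end{cases}$$

The error $\nu_I:=Z_I-\Delta$ has independent mean-zero coordinates bounded by $\gamma_I$.

Let $\hat y_t:=y_0+\sum_IZ_I$, where the sum is over the partition of $(0,t]$ given by the binary expansion of $t$. For $t\le0$ let $\hat y_t:=y_0$.

**Definition 4.2** (Update rule). Let $\pi_0,\dots,\pi_K$ be proportional to $2^{-k}$ and sum to one, so that $2^{-k-1}\le\pi_k\le2^{-k}$. For $t=1,\dots,T$, put $\tilde y_t:=2\hat y_{t-1}-\hat y_{t-2}$ and define $v_t=(x_t,p_t)$ by

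$$\sum_{k=0}^K\pi_k(v_t-v_{t-2^k})+\eta\,(x_t,0)=\eta\,\Omega B^\top\tilde y_t.\tag{5}$$

The rule is explicit. Add the right side to $\sum_k\pi_kv_{t-2^k}$, and then divide the position by $1+\eta$.

### 4.2 Rounding Noise

Let $\Delta_t:=y_t-y_{t-1}$. Then

$$\tilde y_t-y_t=\Delta_{t-1}-\Delta_t+\sum_Ic_{I,t}\nu_I.\tag{6}$$

The coefficients are deterministic and satisfy $|c_{I,t}|\le2$. They vanish unless $e(I)<t\le e(I)+2|I|$. In particular, each $t$ involves at most two intervals of each length.

**Lemma 4.3.** *Let $y_I:=y_{e(I)}$ if $\|Jy_{e(I)}\|_2\le\Theta$, and $y_I:=0$ otherwise. With probability $1-\mathrm{poly}(T)e^{-\Lambda}$:*

- *Part 1. $\|J\nu_I\|_\infty\lesssim\sqrt\Lambda\,\gamma_I$ for all $I$.*
- *Part 2. $\big|\eta\sum_{j\le t}\sum_Ic_{I,j}\langle y_I,J\nu_I\rangle\big|\lesssim\Lambda H\gamma\Theta$ for all $t\le T$.*
- *Part 3. $\big\|\eta\sum_{j\le T}\sum_Ic_{I,j}J\nu_I\big\|_\infty\lesssim\Lambda H\gamma$.*

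*Proof.* The rows of $J$ have norm at most $2$, so Part 1 follows from Fact 2.4.

In Parts 2 and 3, the total coefficient of $I$ has magnitude at most $4\eta|I|$. There are $T/2^k$ intervals of length $2^k$, so

$$\sum_I(\eta|I|\gamma_I)^2=(K+1)H^2\gamma^2.$$

The vector $y_I$ is determined before $\nu_I$ is drawn, and $\|J^\top y_I\|_2\le\Theta$. Fact 2.4 gives both parts. ∎

From now on we assume (4) and the conclusions of Lemma 4.3.

### 4.3 A Region of Bounded Curvature

Let $\mathcal U$ be the set of vectors $B(v+h)$ such that $\|Bh\|_\infty\le1/\beta$ and $v=(x,p)$ satisfies

$$\Psi(x)-\Psi^*\le2HN,\qquad\sum_j\cosh((F^\top p)_j)\le2HN.\tag{7}$$

This set is convex.

**Lemma 4.4.** *Every $u\in\mathcal U$ satisfies $\sum_i\phi_i''(u_i)\le\Theta$ and $\|J\nabla E(u)\|_2\le\Theta$.*

*Proof.* At $Bv$ the sum of curvatures is at most $\Theta_0:=5\beta^2HN$. By Fact 2.2 it is at most $e\Theta_0$ on all of $\mathcal U$.

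The vector $J\nabla E(Bv)$ has the two blocks $AF\sinh(F^\top p)$ and $-F^\top\nabla\Psi(x)$. The first has norm at most $4HN$ by (7). For the second, let $g$ be a unit vector. Since $\|AFg\|_\infty\le2$, Taylor's theorem gives

$$\Psi^*\le\Psi\Big(x-\frac{Fg}{2\beta}\Big)\le\Psi(x)-\frac{\langle g,F^\top\nabla\Psi(x)\rangle}{2\beta}+\frac{e\Theta_0}{2\beta^2}.$$

Hence $\|F^\top\nabla\Psi(x)\|_2\lesssim\beta HN$. Adding $Bh$ changes $\nabla E$ by at most $e\Theta_0/\beta$ in $\ell_1$ norm. Both claims follow for large $C_1$. ∎

### 4.4 Damping Controls Movement

Let $D(a;b):=E(a)-E(b)-\langle\nabla E(b),a-b\rangle$ be the Bregman divergence. Define the *dissipation*

$$\xi_t:=\sum_k\pi_kD(u_{t-2^k};u_t),\qquad\Xi(a,t]:=\sum_{a<j\le t}\xi_j,\qquad\Xi_t:=\Xi(0,t].$$

Note that $\xi_j=0$ for $j\le0$. Let $q_t$ be the vector of arc lengths of the coordinates of $u_t$. We measure movement by the pseudometric

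$$\rho(a,t):=\|y_a-y_t\|_1/\sqrt\Theta+\|q_a-q_t\|_2.$$

**Lemma 4.5.** *Let $t\le T$. Suppose $u_j\in\mathcal U$ and $\|u_j\|_\infty\le T/\beta$ for all $j\le t$. Then:*

- *Part 1. $\rho(a,t)^2\lesssim\Lambda\,D(u_a;u_t)$ for all $a\le t$.*
- *Part 2. $\rho(a,t)^2\lesssim\Lambda^2\,\Xi(t-4(t-a),t]$ for all $0\le a<t$.*

**Proof of Part 1.** Let $h=u_a-u_t$ and $G(\theta):=h^\top\nabla^2E(u_t+\theta h)h$. Then

$$D:=D(u_a;u_t)=\int_0^1(1-\theta)G(\theta)\,d\theta.$$

The segment lies in $\mathcal U$. So Lemma 4.4 and Cauchy–Schwarz give $\|y_a-y_t\|_1\le\sqrt\Theta\int_0^1\sqrt G$. Minkowski's inequality gives $\|q_a-q_t\|_2\le\int_0^1\sqrt G$.

Split the integral at $1-\kappa$, where $\kappa=1/(2T)$. By Cauchy–Schwarz,

$$\int_0^{1-\kappa}\sqrt G\le\sqrt{D\log(2T)}.$$

On $[1-\kappa,1]$, Fact 2.2 shows that $G$ is within a factor $e$ of $G(1)$. Therefore $D\gtrsim\kappa^2G(1)$, and $\int_{1-\kappa}^1\sqrt G\lesssim\sqrt D$.

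**Proof of Part 2.** Let $k\le K$ be the least integer with $2^k\ge t-a$. We join $t$ to $a$ by a random path whose steps are powers of two.

Choose $U$ uniformly in $\{0,\dots,2^k-1\}$ and let $U':=(U-(t-a))\bmod2^k$. Then $U'$ is also uniform. Walk from $t$ to $t-U$ by subtracting the binary digits of $U$, least significant first. Walk from $a$ to $a-U'$ in the same way. The difference $(t-U)-(a-U')$ is $0$ or $2^k$, so at most one more step joins the two walks.

Each possible step of length $2^j$ starts at a point that is uniform on $2^j$ integers of $W:=(t-2^{k+1},t]$. Therefore

$$\begin{aligned}\rho(a,t)&\le2\sum_{j\le k}\Big(2^{-j}\sum_{i\in W}\rho(i-2^j,i)^2\Big)^{1/2}\\&\le2\Big(\Lambda\sum_{i\in W}\sum_{j\le k}2^{-j}\rho(i-2^j,i)^2\Big)^{1/2}\\&\lesssim\Lambda\Big(\sum_{i\in W}\xi_i\Big)^{1/2},\end{aligned}$$

where the first step takes expectations in the triangle inequality and uses Jensen's inequality, the second step is Cauchy–Schwarz, and the last step is Part 1. Finally, $2^{k+1}\le4(t-a)$. ∎

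### 4.5 Induction

**Lemma 4.6.** *For every $0\le t\le T$:*

- *Part 1. $u_t\in\mathcal U$ and $\|u_t\|_\infty\le t/\beta$.*
- *Part 2. $E_t+\frac12\Xi_t+\eta\sum_{j=1}^t\langle\nabla\Psi(x_j),x_j\rangle\le3\Lambda N$.*
- *Part 3. $E_t+\frac12\Xi_t\le2HN$.*

The case $t=0$ is clear. Assume the lemma for all earlier times.

**Proof of Part 1.** By Lemma 4.4, Part 1 of Lemma 4.3 and the choice of parameters,

$$\eta\|J\tilde y_t\|_\infty\le3\eta\Theta+O(\Lambda^{1.5}\eta\gamma\sqrt T)\le1/\beta.$$

By (5), we can therefore write $v_t=(x',p')+h$ with $\|Bh\|_\infty\le1/\beta$. Here $p'$ is a convex combination of earlier momenta, and $x'$ is a convex combination of earlier positions, including $x_0=0$. By Part 3 at earlier times and convexity, $(x',p')$ satisfies (7). Both claims follow.

**Proof of Part 2.** Multiply (5) at time $j$ by $y_j^\top B$ and use

$$\langle y_j,u_j-u_a\rangle=E_j-E_a+D(u_a;u_j).$$

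Since $\langle y_j,Jy_j\rangle=0$, we obtain

$$\sum_k\pi_k(E_j-E_{j-2^k})+\xi_j+\eta\langle\nabla\Psi(x_j),x_j\rangle=\eta\langle y_j,J(\tilde y_j-y_j)\rangle.$$

Sum over $1\le j\le t$. Energies are nonnegative, so the first term telescopes to at least $E_t-(K+1)E_0\ge E_t-2\Lambda N$. It remains to bound the sum of the right sides by $N+\Xi_t/2$. We split it into three terms using (6). By Part 1, Lemmas 4.4 and 4.5 apply through time $t$.

*The delay.* Summation by parts gives

$$\eta\sum_{j\le t}\langle y_j,J(\Delta_{j-1}-\Delta_j)\rangle=-\eta\langle y_t,J\Delta_t\rangle+\eta\sum_{j\le t}\langle\Delta_j,J\Delta_{j-1}\rangle.$$

Part 1 of Lemma 4.5 gives $\|\Delta_j\|_2^2\le\|\Delta_j\|_1^2\lesssim\Theta\Lambda\xi_j$. Also $\|Jy_t\|_2\le\Theta$. So this term is

$$O(\eta\Theta^2+\eta\Theta\Lambda\,\Xi_t)=O((N+\Xi_t)/C_2).$$

*The noise against the gradient at the time of rounding.* This term is $\eta\sum_{j\le t}\sum_Ic_{I,j}\langle y_{e(I)},J\nu_I\rangle$. By Lemma 4.4 and Part 2 of Lemma 4.3, it is $O(\Lambda H\gamma\Theta)=O(N/C_2)$.

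*The noise against later movement.* This term is $\eta\sum_{j\le t}\sum_Ic_{I,j}\langle y_j-y_{e(I)},J\nu_I\rangle$. Here $y_j$ depends on $\nu_I$, so we use no independence. Up to a constant, the intervals of length $2^k$ contribute at most

$$\begin{aligned}&\eta\sum_{j\le t}\sqrt\Theta\,\Lambda\sqrt{\Xi(j-2^{k+3},j]}\cdot\sqrt\Lambda\,\gamma\sqrt{T/2^k}\\&\qquad\lesssim\eta\gamma\Lambda^{1.5}\sqrt\Theta\cdot\sqrt{T\,2^k\,\Xi_t}\cdot\sqrt{T/2^k}\\&\qquad=H\gamma\Lambda^{1.5}\sqrt{\Theta\,\Xi_t}.\end{aligned}$$

The first line follows from Hölder's inequality, Part 2 of Lemma 4.5 and Part 1 of Lemma 4.3. The second follows from Cauchy–Schwarz, because each $\xi_i$ lies in at most $2^{k+3}$ windows. The sum over $k$ is $O(\sqrt{N\Xi_t}/C_2)$.

For large $C_2$, the three terms total at most $N+\Xi_t/2$.

**Proof of Part 3.** By convexity, $\langle\nabla\Psi(x_j),x_j\rangle\ge\Psi(x_j)-\Psi(0)\ge-N$. Part 2 then gives $E_t+\Xi_t/2\le(3\Lambda+H)N\le2HN$. ∎

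### 4.6 The Average Gradient

**Lemma 4.7.** *Inequality (3) holds.*

*Proof.* Part 2 of Lemma 4.6 gives

$$\frac1T\sum_t\langle\nabla\Psi(x_t),x_t\rangle\le\frac{3\Lambda N}H\le\frac N{27}.$$

Let $\bar g:=\frac1T\sum_t\nabla\Psi(x_t)$. It remains to bound $\langle\bar g,z\rangle$.

Multiply (5) by $B$, sum over $t\le T$, and keep the last $m$ coordinates. The left side becomes

$$\sum_k\pi_k\sum_{T-2^k<t\le T}F^\top p_t.$$

Its $\ell_\infty$ norm is at most $\Lambda^2$, because $E_t\le2HN$ forces $\|F^\top p_t\|_\infty\le\log(4HN)\le\Lambda$.

The right side becomes $-HF^\top\bar g$ plus the last block of $\eta J\sum_t(\tilde y_t-y_t)$. By (6), Lemma 4.4 and Part 3 of Lemma 4.3, this error has $\ell_\infty$ norm at most $2\eta\Theta+O(\Lambda H\gamma)\le1$.

Hence $\|F^\top\bar g\|_\infty\le2\Lambda^2/H$, and

$$|\langle\bar g,z\rangle|=|\langle F^\top\bar g,SAz\rangle|\le\frac{O(\Lambda^{2.5})}H\|Az\|_1\le\frac{\|Az\|_1}{27},$$

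where the first step uses (4) and the fact that $\bar g$ lies in the row space of $A$, and the second step uses Lemma 2.3. ∎

## 5 Fast Implementation

We store every $v_t$ and every $B^\top Z_I$. A step of (5) then costs $O(d\Lambda)$, and one coordinate of any $u_t$ or $y_t$ costs $O(d)$. Section 5.1 gives a sampler, and Section 5.2 uses it to draw $Z_I$ without reading all rows. Section 5.3 computes the averages needed by Algorithm 1. In this section $\widetilde O$ hides $\mathrm{poly}(\beta\Lambda)$.

### 5.1 Sampling Rows

We maintain weights $\theta_i>0$ for the rows of $B$. A *query* consists of $h\in\mathbb R^{2d}$ and numbers $\lambda,\sigma>0$. It defines the rates

$$\lambda_i:=\lambda\theta_i\big((Bh)_i^2+\sigma\big).$$

It must *report* each $i$ independently with probability $1-e^{-\lambda_i}$.

**Lemma 5.1.** *After $\widetilde O(nd)$ preprocessing, a weight can be changed in $\widetilde O(d)$ time, and a query that reports $k$ rows takes $\widetilde O((k+1)d)$ time. This holds for $\mathrm{poly}(T)$ operations, which may depend on earlier reports, with total failure probability $\mathrm{poly}(T)e^{-\Lambda}$.*

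*Proof.* Draw a matrix as in Fact 2.5, with columns $g_i$. Build a balanced binary tree on the rows. At each node store $\sum_i\theta_i$ and $\sum_i\sqrt{\theta_i}\,g_iB_i^\top$, summed over the rows $B_i^\top$ below it. Changing or deleting a row costs $\widetilde O(d)$.

Given a query, the total rate below a node can be estimated within a factor $1\pm1/\Lambda$ in $\widetilde O(d)$ time. Descend the tree, choosing children in proportion to these estimates. The depth is at most $\Lambda$. So we reach leaf $i$ with a known probability $\varpi_i$ that is within a constant factor of $\lambda_i/\sum_j\lambda_j$.

Now simulate independent exponential clocks of rates $\lambda_i$ for one unit of time. Propose leaves at Poisson rate $\lambda'$, a large constant times the current estimate at the root. For a proposed $i$, compute $\lambda_i$ exactly and accept with probability $\lambda_i/(\lambda'\varpi_i)$, which is $\Omega(1)$. On acceptance, report $i$ and delete it until the query ends. With high probability there are $O(k+\Lambda)$ proposals.

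As long as the estimates are accurate, the clocks have exactly the prescribed law, which does not involve the $g_i$. So we can couple the execution with one that draws the clocks directly, up to the first inaccurate estimate. In that ideal execution, all $\mathrm{poly}(T)$ vectors whose norms could be estimated are independent of the $g_i$. Fact 2.5 and a union bound finish the proof. ∎

### 5.2 Rounding the Increments

Let $\alpha:=1/(4\beta\Lambda)$. Initially $\theta_i=\phi_i''(0)$. Say that row $i$ *moves* on a dyadic interval $(a,t]$ if

$$\sqrt{\phi_i''(u_{a,i})}\,|u_{t,i}-u_{a,i}|\ge\alpha.$$

At time $t$ we process the dyadic intervals $I=(a,t]$ in order of increasing length, as follows.

1. Query with $h=v_t-v_a$, $\sigma=\gamma_I^{-2}$ and $\lambda=C_3\Lambda/\alpha^2$, for a large constant $C_3$.
2. Compute $u_{a,i}$ and $u_{t,i}$ for each reported row. Keep the row in $Z_I$ with probability $\min\{1,P_i/(1-e^{-\lambda_i})\}$.
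3. For each reported row that moves on $I$, reset $\theta_i\gets\phi_i''(u_{t,i})$.

**Lemma 5.2.** *Except with probability $\mathrm{poly}(T)e^{-\Lambda}$, this procedure reproduces the dynamics of Section 4 and reports $\widetilde O(N)$ rows in total.*

*Proof.* We argue by induction on the intervals, assuming that every moving row has been reported so far.

*The weights are accurate.* If a row does not move on an interval, its arc length changes by at most $2\alpha$, by Fact 2.2. The time since its last reset is a union of at most $2\Lambda$ dyadic intervals, so the total change is at most $1/\beta$.

Thus, when $(t-1,t]$ is queried, $\theta_i$ is within a factor $e$ of $\phi_i''(u_{t-1,i})$. After that interval is processed, $\theta_i$ is within a factor $e^2$ of $\phi_i''(u_{t,i})$. So in every query, $\theta_i$ approximates the curvature at an endpoint of $I$.

Put $\zeta_i:=\sqrt{\theta_i}\,|u_{t,i}-u_{a,i}|$ and $Q_i:=|q_{t,i}-q_{a,i}|$. By Fact 2.2, the numbers $\min\{1,\beta\zeta_i\}$ and $\min\{1,\beta Q_i\}$ agree up to a constant.

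*The rates are large enough.* If row $i$ moves or $\beta Q_i>1$, then $\zeta_i\gtrsim\alpha$, and so $\lambda_i\ge\Lambda$. Otherwise the curvature is comparable to $\theta_i$ between the two endpoints, and

$$P_i\lesssim\sqrt{\theta_i}\,\zeta_i/\gamma_I\le\zeta_i^2+\theta_i/\gamma_I^2.$$

In all cases $\lambda_i\ge\Lambda P_i$. By concavity, $1-e^{-\lambda_i}\ge(1-e^{-\Lambda})P_i$. So each row enters $Z_I$ independently, with probability within $e^{-\Lambda}$ of $P_i$. A moving row is missed with probability at most $e^{-\Lambda}$. This gives the coupling and continues the induction.

*Few rows are reported.* By Lemma 4.4 we have $\sum_i\theta_i\lesssim\Theta$. So the conditional expected number of reports for $I$ is at most

$$\sum_i\min\{1,\lambda_i\}\lesssim\lambda\big(\rho(a,t)^2+\Theta/\gamma_I^2\big).$$

By Lemmas 4.5 and 4.6, the sum of $\rho(a,t)^2$ over all dyadic intervals is $O(\Lambda^3\Xi_T)=\widetilde O(N)$. Also $\sum_I\Theta/\gamma_I^2=(K+1)\Theta/\gamma^2=\widetilde O(N)$. By Chernoff's bound, each query reports at most twice its expectation plus $O(\Lambda)$ rows. There are fewer than $2T$ queries. ∎

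**Proof of Theorem 4.1.** Computing $F$, the vector $B^\top y_0$ and the tree costs $\widetilde O(nd+d^\omega)$. By Lemmas 5.1 and 5.2, the remaining work costs $\widetilde O(Nd)$. Lemma 4.7 gives (3). ∎

### 5.3 Averaging the Smoothed Loss

We return to the setting of Section 3 and run Theorem 4.1 on $\bar A$ and $\Psi$. Algorithm 1 needs the averages

$$\bar\ell_i:=\frac1T\sum_t\ell_i(r_i(x+x_t)).$$

Evaluating every term would be too slow. An overestimate with small total error is enough, and this is what the algorithm uses.

**Lemma 5.3.** *In $\widetilde O(nd)$ time we can compute $s'\in\mathbb R^n$ such that $\bar\ell_i\le s_i'\le\bar\ell_i+1/2$ for all $i$, with failure probability $\mathrm{poly}(T)e^{-\Lambda}$.*

*Proof.* Fix $i$ and view $\ell=\ell_i$ as a function of $u=u_{t,i}$. By the formula in Lemma 3.4, its second derivative in $u$ is at most $2\phi_i''$.

Cut the time axis at the resets of $\theta_i$. Consider a piece $W$ that starts with the reset at time $a$, or with $a=0$. Let $\theta=\phi_i''(u_{a,i})$. By the proof of Lemma 5.2, $|q_{t,i}-q_{a,i}|\le1/\beta$ for all $t\in W$. Fact 2.2 then shows that $\ell(u_{t,i})$ exceeds its tangent at $u_{a,i}$ by at least $0$ and at most

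$$e\,\theta\,(u_{t,i}-u_{a,i})^2\le e^2/\beta^2\le1/2,$$

where we take $\beta\ge4$.

The sum of the tangent over $W$ is an affine function of $\sum_{t\in W}x_t$. Using prefix sums of the $x_t$, it costs $O(d)$ to compute. Let $s_i'$ be the average of the tangent values, plus $1/2$. By Lemma 5.2 there are $\widetilde O(n)$ pieces over all rows. ∎

## 6 Main Result

Section 6.1 shows that one round of Algorithm 1 halves $\mu$. Section 6.2 solves $\ell_1$ regression by induction. Section 6.3 treats general convex losses, and Section 6.4 derives the applications.

### 6.1 One Step Shrinking Lemma

**Lemma 6.1.** *Suppose the following conditions hold:*

- *$(x,s,\mu)$ is good, and $s_i\le e^\Lambda$ for all $i$.*
- *$x_1,\dots,x_T$ satisfy (3) for $\bar A$, $\Psi$ and $N=27n$.*
- *$x':=x+\frac1T\sum_tx_t$, and $s'$ is as in Lemma 5.3.*

*Then $(x',2s',\mu/2)$ is good.*

*Proof.* All residuals below use the old value of $\mu$. By Fact 3.3 and convexity, $s_i'\ge2+|r_i(x')|$. This gives the first condition of Definition 3.1.

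Fix $z$ and define

$$X:=\sum_is_i-\|r(z)\|_1,\qquad\Gamma:=\sum_i|r_i(z)|/s_i.$$

Define $X'$ and $\Gamma'$ in the same way from $s'$. The hypothesis is $X+\Gamma/2\le24n$. Halving $\mu$ doubles the residuals, so we must prove $2X'+\Gamma'/2\le24n$.

We compare with the displacement $h^\circ:=\frac34(z-x)$. Let $u^\circ:=\bar Ah^\circ$, $r^\circ:=\frac34r(z)+\frac14r(x)$ and $\ell_i^\circ:=\ell_i(r_i^\circ)$. Then $\|u^\circ\|_1\le\Gamma+n$. Parts 1 and 2 of Fact 3.3 give

$$\frac{|r_i(z)|}4\le\frac{|r_i^\circ|+s_i/4}3\le\ell_i^\circ\le\frac34|r_i(z)|+\frac{s_i}4+3.\tag{8}$$

For any $u$, with corresponding value $\ell\ge2$, we have

$$\phi_i'(u)(u-u_i^\circ)\ge\Big(1-\frac1\ell\Big)(\ell-\ell_i^\circ)-\frac{|u_i^\circ|}{12}=\ell-\ell_i^\circ-1+\frac{\ell_i^\circ}\ell-\frac{|u_i^\circ|}{12},$$

where the first step uses the convexity of $\ell_i$ and $\chi$, and $0\le\chi(u)\le2|u|$.

Sum over $i$, average over $t$, and apply (3) to $h^\circ$. The average of $\ell$ is at least $s_i'-1/2$. By Jensen's inequality, the average of $1/\ell$ is at least $1/s_i'$. Therefore

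$$\sum_is_i'-\sum_i\ell_i^\circ+\sum_i\frac{\ell_i^\circ}{s_i'}\le\frac52n+\Big(\frac1{12}+\frac1{27}\Big)(\Gamma+n)\le3n+\frac\Gamma8.$$

By (8), $\sum_i\ell_i^\circ\le\|r(z)\|_1+X/4+3n$ and $\sum_i\ell_i^\circ/s_i'\ge\Gamma'/4$. Hence

$$X'+\frac{\Gamma'}4\le\frac14\Big(X+\frac\Gamma2\Big)+6n\le12n.\qquad∎$$

### 6.2 Induction

**Lemma 6.2.** *If $b\ne0$, then $(0,\mathbf 1_n,\|b\|_\infty)$ is good. Every good state with $\mu=2^{-j}\|b\|_\infty$ has $\sum_is_i\le(2^j+24)n$.*

*Proof.* For the initial state, the left side of (2) is $n-\|r(z)\|_1/2$. For the second claim, take $z=0$ in (2). ∎

**Theorem 6.3** ($\ell_1$ regression). *Let $A\in\mathbb R^{n\times d}$ with $n\ge d$, let $b\in\mathbb R^n$, and let $\epsilon,\delta\in(0,0.1)$. With probability $1-\delta$, Algorithm 1 runs in time $(nd+d^\omega)\,\mathrm{poly}(\log(n/(\epsilon\delta)))$ and returns $x$ with*

$$\|Ax-b\|_1\le\min_z\|Az-b\|_1+\epsilon\|b\|_\infty.$$

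*Proof.* We may assume $b\ne0$. Let $\Lambda$ be a large multiple of $\log(n/(\epsilon\delta))$. By Lemma 6.2, the first state is good, and every good state that occurs has $s_i\le e^\Lambda$.

In each round, Lemmas 3.4 and 3.5 verify the conditions of Theorem 4.1 with $N=27n$ and $\beta=O(\Lambda)$. Lemmas 5.3 and 6.1 then produce the next good state. The last state has $24n\mu\le\epsilon\|b\|_\infty$. A union bound over the rounds gives the probability. ∎

A relative guarantee follows as well. Lemma 2.3, applied to $[A\ \,b]$, yields $x_0$ with $\|Ax_0-b\|_2\le3\min_z\|Az-b\|_1$. Running the theorem on $b-Ax_0$ gives a $(1+3\epsilon)$-approximation.

### 6.3 General Convex Losses

**Theorem 6.4** (Convex regression). *Let $L(x)=\sum_{i=1}^nf_i(a_i^\top x)$ with $n\ge d$ and each $f_i:\mathbb R\to\mathbb R$ convex. Suppose we are given closed intervals $I_i\subseteq[-R,R]$ and a number $W$ such that:*

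- *$a_i^\top x\in I_i$ for all $i$ whenever $L(x)\le L(0)+1$.*
- *$f_i$ is $W$-Lipschitz on $I_i$.*

*Then with probability $1-\delta$ we can find $x$ with $L(x)\le\min L+\epsilon WR$, in time $(nd+d^\omega)\,\mathrm{poly}(\log(n/(\epsilon\delta)))$.*

*Proof.* First replace $f_i$ outside $I_i$ by its continuation with slopes $\pm W$. This does not change the set $\{L\le L(0)\}$ or the values on it. Indeed, suppose a point of the new set had $Ax\notin\prod_iI_i$. The segment from $0$ to that point would leave the box at a point with $L\le L(0)$. By continuity of the original $L$, this contradicts the first condition. So we may assume that each $f_i$ is $W$-Lipschitz everywhere.

Let $x$ satisfy $L(x)\le L(0)$, and put $u_i=a_i^\top x$. Choose $\kappa=2^{-k}R\le\epsilon R/(16n)$ with $k=O(\log(n/\epsilon))$. Let $\hat f_i(t)$ interpolate $f_i(u_i+t)$ linearly at the nodes

$$0,\ \pm\kappa,\ \pm2\kappa,\ \pm4\kappa,\ \dots,\ \pm R,$$

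and continue it with slopes $\pm W$. Then $\hat f_i(t)\ge f_i(u_i+t)$.

Since $\hat f_i$ is convex with extreme slopes $\pm W$, it equals a constant plus $\sum_jw_{ij}|t-t_j|$. Here the $t_j$ are the nodes, $w_{ij}\ge0$ and $\sum_jw_{ij}=W$. So minimizing $\sum_i\hat f_i(a_i^\top h)$ is an $\ell_1$ regression with $O(nk)$ rows and right side bounded by $WR$.

We claim that for $|t|\le2R$,

$$\hat f_i(t/2)\le\tfrac12\big(f_i(u_i)+f_i(u_i+t)\big)+2W\kappa.$$

If $|t|/2<\kappa$, this follows from the Lipschitz bound. Otherwise the two nodes around $t/2$ lie between $0$ and $t$, and it follows from convexity.

Let $x^*$ be a minimizer, and apply the claim with $t=a_i^\top(x^*-x)$. The minimum of the model is then at most $(L(x)+L(x^*))/2+\epsilon WR/8$. So Theorem 6.3 finds $h$ with

$$L(x+h)-L(x^*)\le\tfrac12(L(x)-L(x^*))+\epsilon WR/4.$$

Keep the better of $x$ and $x+h$. The gap at $x=0$ is at most $nWR$, so $O(\log(n/\epsilon))$ repetitions suffice. ∎

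### 6.4 Applications

We state linear programs after scaling the variables and the data to unit range.

**Corollary 6.5** (Linear programming). *Let all entries of $A\in\mathbb R^{n\times d}$ and of $c$ lie in $[-1,1]$, where $n\ge d$. Assume the programs below are feasible. In time $(nd+d^\omega)\,\mathrm{poly}(\log(n/(\epsilon\delta)))$, with probability $1-\delta$:*

- *Part 1. For $\min\{c^\top x:Ax\ge b,\ x\in[-1,1]^d\}$, we find $x\in[-1,1]^d$ with $Ax\ge b-\epsilon\mathbf 1_n$ and $c^\top x\le\mathrm{OPT}+\epsilon$.*
- *Part 2. For $\min\{c^\top y:A^\top y=b,\ y\in[0,1]^n\}$, we find $y\in[0,1]^n$ with $\|A^\top y-b\|_2\le\epsilon$ and $c^\top y\le\mathrm{OPT}+\epsilon$.*

**Proof of Part 1.** Let

$$V(x):=\sum_i(b_i-a_i^\top x)_++\sum_j(|x_j|-1)_+,\qquad L(x):=c^\top x+MV(x),$$

where $M=10d/\epsilon$. Then $L(x)\ge(M-1)V(x)-d$. Feasibility gives $b_i\le d$, so $L(0)\le Mnd$. Hence Theorem 6.4 applies with $n+d+1$ rows and $R,W=\mathrm{poly}(n/\epsilon)$.

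Find $x$ with $L(x)\le\mathrm{OPT}+\epsilon/2$. Since $\mathrm{OPT}\le d$, we have $V(x)\le\epsilon/3$. Clipping $x$ to the cube changes $c^\top x$ and each $a_i^\top x$ by at most $V(x)$.

**Proof of Part 2.** Let $\lambda=\epsilon^2/(100n)$. Let $y^*\in[0,1]^n$ minimize

$$c^\top y+\frac\lambda2\|y\|_2^2+\frac1{2\lambda}\|A^\top y-b\|_2^2.$$

Comparison with an optimal solution gives $c^\top y^*\le\mathrm{OPT}+\lambda n/2$ and $\|A^\top y^*-b\|_2^2\le5\lambda n$.

The dual problem is to minimize

$$L(x)=\sum_i\max_{0\le t\le1}\Big((a_i^\top x-c_i)t-\frac\lambda2t^2\Big)+\sum_j\Big(\frac\lambda2x_j^2-b_jx_j\Big).$$

Its minimizer $x^*$ satisfies $y^*=y(x^*)$, where $y(x)$ is $(Ax-c)/\lambda$ clipped to $[0,1]^n$. The function $L$ is $\lambda$-strongly convex and $|b_j|\le n$. So Theorem 6.4 applies with $R,W=\mathrm{poly}(n/\epsilon)$, and it approximates $x^*$ within any fixed power of $\epsilon/n$. The map $y(\cdot)$ is $\mathrm{poly}(n/\epsilon)$-Lipschitz, so we return $y(x)$. ∎

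**Corollary 6.6** (Exp, cosh and sinh regression). *Let $L$ be the objective in (1), with $n\ge d$. Suppose the following conditions hold:*

- *$w_i^2\ge b_i^2/8$ if $f\in\{\exp,\sinh\}$, and $w_i^2\ge b_i^2/8+1$ if $f=\cosh$.*
- *$|b_i|$, $|w_i|$ and $1/|w_i|$ are at most $Q$, where $Q\ge1$.*

*Then with probability $1-\delta$ we find $x$ with $L(x)\le\min L+\epsilon$, in total time $(nd+d^\omega)\,\mathrm{poly}(\log(nQ/(\epsilon\delta)))$.*

*Proof.* Let $f_i(t)=0.5(f(t)-b_i)^2+0.5w_i^2t^2$ and $z=f(t)$. Then

$$f_i''(t)=2z^2-b_iz+w_i^2+\iota,$$

where $\iota=0,1,-1$ for $\exp,\sinh,\cosh$ respectively. Since $2z^2-b_iz\ge-b_i^2/8$, each $f_i$ is convex.

We have $L(0)+1\le3nQ^2$, and all summands are nonnegative. So with $R=4\sqrt n\,Q^2$ we may take

$$I_i=\{t:|t|\le R,\ |f(t)|\le R\}.$$

Since $|f'|\le|f|+1$, the function $f_i$ is $\mathrm{poly}(nQ)$-Lipschitz on $I_i$. Apply Theorem 6.4. ∎

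The hypothesis on $w$ in Theorem 1.1 of [LSZ23] implies the first condition and gives $\nabla^2L\succeq l\cdot I_d$. Under it, running Corollary 6.6 with accuracy $l\epsilon^2/2$ yields $\|x-x^*\|_2\le\epsilon$. This is their accuracy guarantee with no initial point.
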